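# Temperature Limits of Gibbs Sampling for Gaussian Sensor Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay and Mitra select sensors for tracking an i.i.d. process by Gibbs sampling, with energy equal to the mean squared error plus an activation cost. Their algorithms approach optimality as the inverse temperature $\beta$ grows, but their bound on the convergence time is superexponential in the number $N$ of sensors. This paper asks how large $\beta$ can be if convergence must take polynomial time. We consider a Gaussian process with known covariance at most the identity, observed by scalar linear sensors whose readings have a covariance matrix of condition number at most $\kappa$. Let $\beta_c=8\sqrt\kappa/(\kappa-1)$. For $\beta\le\beta_c/8$, the Gibbs sampler has relaxation time at most $3N$ on every such network. For every $\beta>\beta_c$, with process dimension $N$, its worst-case relaxation time is exponential, and no polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$. These lower bounds persist when all conditional correlations between pairs of readings are bounded by an arbitrarily small $\delta>0$. Under that restriction $\beta_c$ is the exact threshold: for every $\beta<\beta_c$, the relaxation time is $O(N)$ once $\delta$ is small enough in terms of $\beta$ and $\kappa$.

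## I. Introduction

A fusion center with limited energy must decide which sensors to read, and it has exponentially many subsets to choose from. Chattopadhyay and Mitra [1] draw the subset from a Gibbs distribution that favors low mean squared error (MSE). Their Basic Gibbs (BG) algorithm updates one sensor per slot. Their Gibbs Learn (GL) algorithm also tunes a Lagrange multiplier to meet a budget on the mean number of active sensors. Both are nearly optimal in steady state when $\beta$ is large. However, the bound in [1, Section III-D] guarantees convergence of BG only after about $N^{N+1}e^{\beta N\Delta}$ slots, where $\Delta$ is the range of the energy.

We determine how far this bound can be improved for linear Gaussian networks. The answer is governed by the condition number $\kappa$ of the covariance of the readings, through

$$\beta_c(\kappa):=\frac{8\sqrt\kappa}{\kappa-1}.$$

Earlier work falls into two groups. The first proves that finding or approximating an optimal sensor subset is NP-hard [2], [3]. It does not locate the temperature at which sampling becomes hard. The second gives general conditions for rapid mixing. These include Dobrushin's condition [4], a bound on the operator norm of the Hessian of the energy [5], and bounds on worst-case two-site correlations (see [6, Theorem 1] and the references there). For large $\kappa$, these criteria can require $\beta=O(1/\kappa)$, as Section III-E shows. The correct order turns out to be $1/\sqrt\kappa$.

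The closest precedent for matching bounds is the Ising model under a spectral constraint, where rapid mixing [7] meets NP-hardness [8]. Those results concern quadratic energies, whereas the MSE has interactions of every order.

We borrow several ideas. The upper bounds use the discrete Bochner method [10], whose recent applications include [11] and [12]; the latter also rests on a two-spin estimate. We give active and inactive sensors reciprocal weights, by analogy with the two witness sizes of a span program [13]. The reduction from maximum cut through bimodal blocks follows [9] and [8]. The new ingredients are the inequalities for the MSE in Lemma 1, their conversion into spectral gap bounds, and networks that attain the resulting constant.

Our contributions are as follows.

1. For $\beta\le\beta_c/8$, BG has relaxation time at most $3N$ (Theorem 1).
2. If pairwise conditional correlations are sufficiently small, the relaxation time is $O(N)$ for any given $\beta<\beta_c$ (Theorem 2).
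3. For $\beta>\beta_c$, even with small conditional correlations, the relaxation time can be exponential. Moreover, the steady state of GL can exceed its budget by $\Omega(N)$ sensors with constant probability (Theorem 3).
4. In the same range, neither the steady state of BG nor that of GL can be sampled in worst-case polynomial time, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

Section II describes the model. Sections III and IV give the upper and lower bounds, and Section V concludes. The proofs are in the appendices.

## II. System Model

The process $\{X(t)\}$ is i.i.d. with known distribution $\mathcal N(0,\Sigma)$ in arbitrary dimension. We assume $\Sigma\preceq I$, which fixes the unit of the MSE. For general $\Sigma$, replace $\beta$ by $\beta\|\Sigma\|$ in the thresholds below. The vector of the $N$ scalar readings is

$$z=MX+v,$$

where $v$ has independent centered Gaussian entries and is independent of $X$. Put

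$$G:=\operatorname{Cov}(z),\qquad H:=M\Sigma^2M^T.$$

Then $0\preceq H\preceq G$, and we assume $G\succ0$.

After centering and scaling, this covers the known-distribution models simulated in [1]. Its MSE function is also a limit of MSE functions in the formal model of [1]. To see this, let sensor $i$ read the vector $X+v_i$, where $v_i$ has precision matrix $M_i^TM_i/\sigma_i^2+\epsilon I$, and let $\epsilon\downarrow0$. Here $M_i$ is row $i$ of $M$ and $\sigma_i^2>0$ is the scalar noise variance.

### A. Problem framework

A configuration $B\in\{0,1\}^N$ has active set $S=\{i:B_i=1\}$. Its minimum MSE is

$$f(B)=\operatorname{tr}\Sigma-\operatorname{tr}(G_S^{-1}H_S),\tag{1}$$

where the subscript denotes a principal submatrix. For a multiplier $\lambda\in\mathbb R$, define

$$h(B)=f(B)+\lambda\|B\|_1,\qquad \pi_{\beta|\lambda}(B)\propto e^{-\beta h(B)},\qquad \Delta=\max h-\min h.$$

We write $\pi$ for $\pi_{\beta|\lambda}$ and $\mathbb E$ for its expectation.

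In each slot, BG picks a uniformly random sensor $i$ and resamples $B_i$ from $\pi$ given the other coordinates $B_{-i}$. Its transition matrix is $I-L/N$, where

$$L=\sum_i\big(I-\mathbb E[\,\cdot\mid B_{-i}]\big).$$

Let $\gamma$ be the smallest nonzero eigenvalue of $L$. The *relaxation time* is $N/\gamma$. Since $\min\pi\ge2^{-N}e^{-\beta\Delta}$, the standard spectral bound [14] on total variation distance shows that the law $\pi^{(t)}$ after $t$ slots satisfies

$$d_V(\pi^{(t)},\pi)\le 2^{N/2}e^{\beta\Delta/2}e^{-\gamma t/N}\tag{2}$$

from every initial state.

For a budget $\bar N\in(0,N)$, let $\lambda^*$ be the unique multiplier with $\mathbb E\|B\|_1=\bar N$. Under the assumptions of [1, Theorem 4], the limiting distribution of GL is $\pi_{\beta|\lambda^*}$.

### B. Two network parameters

For $\kappa>1$, a network is **$\kappa$-conditioned** if $G$ has condition number at most $\kappa$. With a common noise variance $\sigma^2$, one may take $\kappa=1+\|M\Sigma M^T\|/\sigma^2$.

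Let $c_{ij}(B)$ be the correlation coefficient of $z_i$ and $z_j$ given the readings in $S\setminus\{i,j\}$. The network, or the matrix $G$, is **$\delta$-diffuse** if $|c_{ij}(B)|\le\delta$ for all $i\ne j$ and all $B$. In our results $\delta$ never depends on $N$.

Scaling all readings does not change $f$. We therefore assume that the spectrum of $G$ lies in $[1/s,s]$, where

$$s=\sqrt\kappa,\qquad \mu=\frac{s+1/s}{2},\qquad \nu=\frac{s-1/s}{2}.$$

Thus $\mu^2-\nu^2=1$ and $\beta_c=4/\nu$.

## III. Rapid Convergence below $\beta_c$

### A. Interactions between sensors

Let $w_i$ be column $i$ of $G^{1/2}$, and let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{w_i:i\in S\}$. Put $A=G^{-1/2}HG^{-1/2}$. Then $0\preceq A\preceq I$ and $f(B)=\operatorname{tr}\Sigma-\operatorname{tr}(A\Pi_S)$.

Define $d_i>0$, a unit vector $u_i$, and $a_i$ by

$$w_i-\Pi_{S\setminus i}w_i=\sqrt{d_i}\,u_i,\qquad a_i=\langle Au_i,u_i\rangle.$$

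None of these depends on $B_i$. The number $d_i\in[1/s,s]$ is a conditional variance, and $a_i\in[0,1]$ is the MSE saved by activating sensor $i$. Hence

$$p_i:=\pi(B_i=1\mid B_{-i})=\frac1{1+e^{\beta(\lambda-a_i)}}.\tag{3}$$

Set $\omega_i=d_i$ if $B_i=0$, and $\omega_i=1/d_i$ if $B_i=1$.

For an ordered pair $i\ne j$, a *face* consists of four configurations that agree outside $\{i,j\}$. On a face, a superscript on a quantity of sensor $i$ gives the value of $B_j$. A superscript on a quantity of sensor $j$ gives the value of $B_i$. Define

$$c=\langle u_i^0,u_j^0\rangle,\qquad q=1-c^2,\qquad \tau=c/\sqrt q,\qquad D=a_i^1-a_i^0=a_j^1-a_j^0,$$

$$\alpha^b=\langle Au_i^b,u_j^{1-b}\rangle,\qquad m^0=d_j^1,\qquad m^1=1/d_j^0.$$

Here $c$ is the conditional correlation of Section II-B. At a configuration $B$, we write $q_{ij},\tau_{ij}$ for the values on the face through $B$, and put $\alpha_{ij}=\alpha^{B_j}$ and $m_{ij}=m^{B_j}$.

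**Lemma 1.** *In a $\kappa$-conditioned network, every face satisfies*

$$m^0m^1=q\ge\mu^{-2},\quad D=-\tau(\alpha^0+\alpha^1),\quad |D|\le|c|,\quad |\alpha^0-\alpha^1|\le|\tau|.\tag{4}$$

*For every $B$ and $i$,*

$$\sum_{j\ne i}m_{ij}\tau_{ij}^2\le\frac{(s-1)^2}{s},\qquad \sum_{j\ne i}m_{ij}\alpha_{ij}^2\le\frac s4.\tag{5}$$

*For every $B$ and all $y,y'\in\mathbb R^N$,*

$$\Big|\sum_{i\ne j}y_iy'_j\,\omega_i\omega_j\,\tau_{ij}\alpha_{ij}\,q_{ij}^{\mathbf 1\{B_i=B_j\}}\Big|\le\frac\nu2\Big(\sum_i\omega_iy_i^2\Big)^{1/2}\Big(\sum_j\omega_jy_j'^2\Big)^{1/2}.\tag{6}$$

*Proof:* See Appendix A.

A weight in (5) can be as small as $1/s$, so unweighted sums can have order $s^2=\kappa$. The two weights on a face, however, have product $q$. Averaging over the state of sensor $j$ is what saves a factor $s$.

### B. An identity for the spectral gap

Write $\partial_i\phi=\phi(B_{-i},1)-\phi(B_{-i},0)$. Fix $\phi\ne0$ with $L\phi=\gamma\phi$, and put

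$$\xi_i=\partial_i\phi,\qquad \xi_{ij}=\partial_i\partial_j\phi,\qquad \rho_i=p_i(1-p_i).$$

On a face, let $\pi_{ab}$ be the conditional probability that $(B_i,B_j)=(a,b)$. Define

$$g_i^b=(\pi_{0b}+\pi_{1b})\rho_i^b,\qquad g_i=g_i^0+g_i^1,\qquad \theta_i=g_i^1/g_i,$$

and define $g_j^a,g_j,\theta_j$ symmetrically. For a function $\zeta_i$ that does not depend on $B_i$, write $\bar\zeta_i=(1-\theta_i)\zeta_i^0+\theta_i\zeta_i^1$, and likewise for $j$. The conditional mean of $\rho_i\zeta_i$ on the face is then $g_i\bar\zeta_i$.

Since $1/g_i^b=1/\pi_{0b}+1/\pi_{1b}$, we have

$$k:=\Big(\sum_{a,b}\pi_{ab}^{-1}\Big)^{-1}=\frac{g_i^0g_i^1}{g_i}=g_i\theta_i(1-\theta_i),\tag{7}$$

and the same holds with $j$ in place of $i$.

**Lemma 2.** *On every face, $K:=g_i\,\partial_ip_j$ equals $g_j\,\partial_jp_i$, and*

$$r:=\frac{|K|}{\sqrt{g_ig_j}}\le\sqrt{\theta_i(1-\theta_i)}\,\sinh\frac{\beta|D|}2.\tag{8}$$

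*If each function $\zeta_i$ does not depend on $B_i$, then*

$$(\gamma-1)\sum_i\mathbb E[\rho_i\zeta_i\xi_i]=\sum_{i\ne j}\mathbb E\big[k\,(\partial_j\zeta_i)\,\xi_{ij}-K\,\bar\zeta_i\,\bar\xi_j\big].\tag{9}$$

*Proof:* See Appendix B.

### C. Arbitrary $\kappa$-conditioned networks

**Theorem 1.** *If the network is $\kappa$-conditioned and $0<\beta\le\sqrt\kappa/(\kappa-1)=\beta_c/8$, then $\gamma\ge1/3$ for every $\lambda$.*

*Proof:* See Appendix C.

By (2), BG is then within distance $\epsilon$ of its steady state after $O\big(N(N+\beta\Delta+\log(1/\epsilon))\big)$ slots. The Poincaré inequality also gives $\operatorname{Var}\|B\|_1\le N/(4\gamma)\le3N/4$. Thus a mean budget holds in a typical slot up to $O(\sqrt N)$ sensors.

### D. Diffuse networks

**Theorem 2.** *For each $\kappa>1$ there is a constant $C_\kappa$ such that every $\kappa$-conditioned, $\delta$-diffuse network satisfies*

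$$\gamma\ge1-\frac{\beta}{\beta_c(\kappa)}-C_\kappa\delta$$

*for all $\beta>0$ and all $\lambda$.*

*Proof:* See Appendix D.

The proof of Theorem 1 uses only the magnitudes of the interactions. The proof of Theorem 2 keeps their signs through (6), which yields the exact constant.

### E. Comparison with worst-case criteria

Let $N\ge2$ sensors read one standard Gaussian scalar in unit noise. Then $\kappa=N+1$ and $f(B)=1/(1+\|B\|_1)$. At the empty configuration, every mixed second difference of $f$ equals $1/3$.

For $\lambda=1/2$ and $\beta\le1$, the Dobrushin matrix, the Hessian of $\beta h$ at that configuration, and the matrix of worst-case two-site correlations therefore all have norm $\Omega(\beta\kappa)$. The criteria in [4]–[6] require $\beta=O(1/\kappa)$ here, while Theorem 1 allows $\beta=1/\sqrt\kappa$.

## IV. Lower Bounds above $\beta_c$

### A. A building block

The first lemma lets us design $G$ and $H$ directly. The second gives a diffuse matrix for which $\operatorname{tr}G_S^{-1}$ is essentially determined by $|S|$.

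**Lemma 3.** *If $G\succ H\succ0$, then $G$ and $H$ arise from a network with process dimension $N$, with $0\prec\Sigma\prec I$, and with i.i.d. noise of positive variance.*

**Lemma 4.** *Let $s>1$ and $\eta,\delta>0$. For arbitrarily large $n$ there is a $\delta$-diffuse $n\times n$ matrix $G$ with spectrum in $[1/s,s]$ such that, for every $S$ and with $x=2|S|/n-1$,*

$$\Big|\frac1n\operatorname{tr}G_S^{-1}-\Lambda(x)\Big|\le\eta,\qquad \Lambda(x):=\frac{\mu x+\sqrt{1+\nu^2x^2}}2.$$

*Proofs:* See Appendix E.

### B. Slow convergence and the hard constraint

**Theorem 3.** *Let $\kappa>1$, $\delta>0$ and $\beta_0>\beta_c(\kappa)$. There are $c_0>0$ and, for infinitely many $N$, a $\kappa$-conditioned, $\delta$-diffuse network of process dimension $N$ such that the following hold for every $\beta\ge\beta_0$.*

*(i) For every $\lambda$, $\ \pi_{\beta|\lambda}\big(\,\big|\|B\|_1-N/2\big|\le c_0N\big)\le e^{-c_0N}$.*

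*(ii) For $\bar N=N/2$ and $\lambda=\lambda^*$, we have $\gamma\le e^{-c_0N}$ and $\pi_{\beta|\lambda^*}(\|B\|_1\ge\bar N+c_0N)\ge c_0$.*

*Proof:* See Appendix F.

Section III-F of [1] suggests that a large $\beta$ concentrates the number of sensors used by GL, so that a hard budget is met with high probability. Theorem 3 shows that this fails in general. On these networks the steady-state variance is $\Omega(N^2)$, however large $\beta$ is.

### C. Hardness for every algorithm

**Theorem 4.** *Fix $\kappa>1$, $\delta>0$ and $\beta>\beta_c(\kappa)$. Consider $\kappa$-conditioned, $\delta$-diffuse networks with rational parameters and process dimension $N$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples, on all such networks, within total variation distance $1/4$ of*

*(i) $\pi_{\beta|\lambda}$, for a given rational $\lambda>0$; or*

*(ii) $\pi_{\beta|\lambda^*}$, for the budget $\bar N=N/2$.*

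*Proof:* See Appendix G.

Under this complexity assumption, no efficiently computable step sizes, block updates or tempering scheme can give GL a worst-case polynomial convergence time above $\beta_c$.

This ceiling is low for ill-conditioned networks: $\beta_c(100)\approx0.81$ and $\beta_c(10^4)\approx0.08$. By (3), for $\beta\le\beta_c$ every update probability is within $2\sqrt\kappa/(\kappa-1)$ of $1/(1+e^{\beta\lambda})$, a value that ignores the MSE altogether.

## V. Conclusions

For linear Gaussian networks with $\Sigma\preceq I$ and condition number at most $\kappa$, Gibbs sampling converges rapidly up to $\beta=\sqrt\kappa/(\kappa-1)$. Beyond eight times that value, sampling is intractable in the worst case unless $\mathrm{NP}=\mathrm{RP}$. The larger value is the exact threshold as the diffuseness parameter tends to zero.

We have not settled the range $\beta_c/8<\beta\le\beta_c$ for general networks. Our upper bounds also concern a fixed multiplier, so they do not bound the time that GL needs to learn $\lambda^*$.

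## Appendix A: Proof of Lemma 1

*1) Identities on a face.* One Gram–Schmidt step gives

$$u_i^1=\frac{u_i^0-cu_j^0}{\sqrt q},\qquad d_i^1=qd_i^0,\tag{10}$$

and the same with $i$ and $j$ exchanged. In particular $m^0m^1=q$.

The conditional covariance of $(z_i,z_j)$ is a Schur complement of a principal submatrix of $G$, so its eigenvalues $l_1,l_2$ lie in $[1/s,s]$. Since $q$ is its determinant divided by the product of its diagonal entries,
$$q\ge\frac{4l_1l_2}{(l_1+l_2)^2}\ge\mu^{-2}.$$

With $a'=\langle Au_i^0,u_j^0\rangle$, equation (10) gives

$$\alpha^0=\frac{a'-ca_i^0}{\sqrt q},\qquad \alpha^1=\frac{a'-ca_j^0}{\sqrt q},\qquad D=\frac{-2ca'+c^2(a_i^0+a_j^0)}q.$$

Thus $D=-\tau(\alpha^0+\alpha^1)$ and $|\alpha^0-\alpha^1|\le|\tau|$. The difference of the projections onto $u_i^1$ and $u_i^0$ has eigenvalues $\pm c$ and otherwise zero. As $0\preceq A\preceq I$, this gives $|D|\le|c|$ and completes (4).

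*2) An auxiliary matrix.* Fix $B$, and let $U$ have columns $U_i=\sqrt{\omega_i}\,u_i$. For $i\notin S$ we have $U_i=w_i-\Pi_Sw_i$. The vectors $(U_i)_{i\in S}$ form the dual basis of $(w_i)_{i\in S}$ within its span.

Given $x\in\mathbb R^N$, write $Ux=\sum_i\varphi_iw_i$ and $\psi=G\varphi$, so that $\psi_i=\langle w_i,Ux\rangle$. Then $\varphi_i=x_i$ for $i\notin S$, and $\psi_i=x_i$ for $i\in S$. Define the matrix $W$, a principal pivot transform of $G$, by

$$(Wx)_i=\psi_i\quad(i\notin S),\qquad (Wx)_i=\varphi_i\quad(i\in S).$$

Then $\langle x,Wx\rangle=\langle\varphi,\psi\rangle=\|Ux\|^2$. Since $I+G^2\preceq2\mu G$,

$$\|x\|^2+\|Wx\|^2=\|\varphi\|^2+\|\psi\|^2\le2\mu\langle x,Wx\rangle.$$

Consequently

$$\|W-\mu I\|\le\nu,\qquad \|U\|^2\le\mu+\nu=s.\tag{11}$$

If $B_i=B_j$, the definition gives $W_{ij}=\langle U_i,U_j\rangle$. If $i\notin S$ and $j\in S$, it gives $W_{ij}=-W_{ji}=\langle w_i,U_j\rangle=c\sqrt{d_i^0/d_j^0}$. Using (10) and $\langle u_i^1,u_j^1\rangle=-c$, we obtain $W_{ii}=\omega_i$ and, for $i\ne j$,

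$$(1-2B_i)W_{ij}=\sqrt{\omega_i\omega_j}\times\begin{cases}c,&B_i=B_j,\\ \tau,&B_i\ne B_j.\end{cases}\tag{12}$$

*3) Proof of (5).* Neither sum depends on $B_i$. For the first, take $B_i=0$. By (10) and (12), $W_{ji}^2=\omega_im_{ij}\tau_{ij}^2$. Column $i$ of $W-\mu I$ has norm at most $\nu$, so

$$\sum_{j\ne i}W_{ji}^2\le2\mu\omega_i-1-\omega_i^2\le(2\mu-2)\omega_i.$$

Since $2\mu-2=(s-1)^2/s$, the first bound follows.

For the second, put $o=(A-a_iI)u_i$. Then $o\perp u_i$ and $\|o\|^2\le a_i-a_i^2\le1/4$. Hence $o=o_1+o_0$, where $o_1=\Pi_{S\setminus i}\,o$ and $o_0=(I-\Pi_{S\cup i})o$ are orthogonal.

- For $j\in S\setminus i$, we have $m_{ij}\alpha_{ij}^2=\langle o_1,U_j\rangle^2$, with $U$ formed at the active set $S\setminus i$.
- For $j\notin S\cup i$, we have $m_{ij}\alpha_{ij}^2=\langle o_0,U_j\rangle^2$, with $U$ formed at $S\cup i$.

By (11), the total is at most $s(\|o_1\|^2+\|o_0\|^2)\le s/4$.

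*4) Proof of (6).* We have $u_j^{1-b}\perp u_i^b$ and $u_j^b=\sqrt q\,u_j^{1-b}\pm cu_i^b$. Hence $\langle(A-a_iI)u_i,u_j\rangle$ equals $\alpha_{ij}$ if $B_i\ne B_j$, and equals $\sqrt q\,\alpha_{ij}$ if $B_i=B_j$ and $i\ne j$. It vanishes for $i=j$. By (12), the sum in (6) is therefore

$$\sum_{i,j}(W-\mu I)_{ij}\,\big\langle(1-2B_i)y_i(A-a_iI)U_i,\;y'_jU_j\big\rangle.$$

Now apply (11), together with $\|(A-a_iI)U_i\|^2\le\omega_i/4$ and $\|U_j\|^2=\omega_j$. ∎

## Appendix B: Proof of Lemma 2

Let $J_i$ and $J_j$ be the variances of $B_i$ and $B_j$ on the face. Direct computation and (7) give

$$\partial_ip_j=\frac{\pi_{00}\pi_{11}-\pi_{01}\pi_{10}}{J_i},\qquad g_i=\frac{\pi_{00}\pi_{01}\pi_{10}\pi_{11}}{kJ_j}.$$

Their product $K$ is symmetric in $i$ and $j$.

By (3), $(\partial_jp_i)^2=4\sinh^2(\beta D/2)\rho_i^0\rho_i^1$. Also $\theta_i(1-\theta_i)=J_j\rho_i^0\rho_i^1/g_i^2$, and $g_j\le J_j$ by the law of total variance. Thus

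$$r^2=\frac{g_j(\partial_jp_i)^2}{g_i}\le4g_i\,\theta_i(1-\theta_i)\sinh^2\frac{\beta D}2.$$

Since $g_i\le1/4$, this proves (8).

Next, apply $\partial_i$ to the equation $\gamma\phi=L\phi=\sum_j(B_j-p_j)\xi_j$. The term $j=i$ gives $\xi_i$. For $j\ne i$, the discrete product rule gives

$$\partial_i[(B_j-p_j)\xi_j]=\big(B_j-\theta_jp_j^0-(1-\theta_j)p_j^1\big)\xi_{ij}-(\partial_ip_j)\bar\xi_j.$$

By (7), $\theta_j=k/g_j^0$ and $1-\theta_j=k/g_j^1$. Moreover $p_j^a=g_j^a/\pi_{a0}$. Hence

$$\theta_jp_j^0+(1-\theta_j)p_j^1=\frac k{\pi_{00}}+\frac k{\pi_{10}}=\frac k{g_i^0}=\theta_i.$$

It follows that

$$(\gamma-1)\xi_i=\sum_{j\ne i}\big[(B_j-\theta_i)\xi_{ij}-(\partial_ip_j)\bar\xi_j\big].$$

Multiply by $\rho_i\zeta_i$, take expectations, and sum over $i$. On a face, $\rho_i\zeta_i(B_j-\theta_i)$ has conditional mean $k\,\partial_j\zeta_i$, and $\rho_i\zeta_i$ has conditional mean $g_i\bar\zeta_i$. This gives (9). ∎

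## Appendix C: Proof of Theorem 1

Take $\zeta_i=\xi_i$ in (9). Using (7), the bound $|K\bar\xi_i\bar\xi_j|\le r(g_i\bar\xi_i^2+g_j\bar\xi_j^2)/2$, and the symmetry of $r$, we get

$$(\gamma-1)\sum_i\mathbb E[\rho_i\xi_i^2]\ge\sum_{i\ne j}\mathbb E\Big[g_i\big(\theta_i(1-\theta_i)\xi_{ij}^2-r\bar\xi_i^2\big)\Big].\tag{13}$$

Put $\chi=s/(s-1)$ and define

$$V_{ij}(B)=\frac{m_{ij}}{3(s-1)}\Big(\chi\tau_{ij}^2+\frac{4\alpha_{ij}^2}\chi\Big).$$

This function does not depend on $B_i$. By (5),

$$\sum_{j\ne i}V_{ij}(B)\le\frac23\quad\text{for every }B\text{ and }i.\tag{14}$$

Fix a face, and let $V^b$ be the value of $V_{ij}$ at $B_j=b$. By (4) and $\chi\ge1$,

$$\begin{aligned}9(s-1)^2V^0V^1&\ge q\big(\tau^4+4\tau^2((\alpha^0)^2+(\alpha^1)^2)\big)\\&\ge c^4/q+2qD^2\\&\ge D^2(1/q+2q-1)\ \ge\ \tfrac{16}9D^2.\end{aligned}$$

The last step uses $2\sqrt2-1>16/9$. By (14), $V/(1+V)\ge3V/5$. The arithmetic–geometric mean inequality now gives

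$$\overline{V/(1+V)}\ge\frac65\sqrt{\theta_i(1-\theta_i)V^0V^1}\ge\frac8{15}\,\frac{|D|}{s-1}\sqrt{\theta_i(1-\theta_i)}.$$

By hypothesis, $\beta\le1/(2\nu)\le1/(s-1)$. By (4), $|D|\le\nu/\mu$, so $\beta|D|/2\le1/4$. Since $\sinh x\le16x/15$ on $[0,1/4]$, the bound (8) shows that $r\le\overline{V/(1+V)}$. Therefore

$$\overline{1/(1+V)}\le1-r\le\frac1{1+r}.$$

The Cauchy–Schwarz inequality yields

$$(1+r)\bar\xi_i^2\le\overline{(1+V)\xi_i^2}=\bar\xi_i^2+\theta_i(1-\theta_i)\xi_{ij}^2+\overline{V\xi_i^2}.$$

Thus the $(i,j)$ term of (13) is at least $-\mathbb E[\rho_iV_{ij}\xi_i^2]$. Sum over $i\ne j$ and use (14). As $\phi$ is not constant, $\sum_i\mathbb E[\rho_i\xi_i^2]>0$, and we conclude that $\gamma-1\ge-2/3$. ∎

## Appendix D: Proof of Theorem 2

Since $\gamma>0$, we may assume that $\beta\le\beta_c$. By enlarging $C_\kappa$, we may also assume that $\delta$ is small in terms of $\kappa$. All implied constants depend only on $\kappa$. Put

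$$C_i=\mathbb E[\omega_i\mid B_{-i}]=(1-p_i)d_i+\frac{p_i}{d_i}\in[1/s,s],\qquad \mathcal E=\sum_i\mathbb E[\rho_iC_i\xi_i^2]>0.$$

We use (9) with $\zeta_i=C_i\xi_i$, so that its left side is $(\gamma-1)\mathcal E$.

*1) The main term.* Let $P_j=\pi(B_j\mid B_{-j})$ be the conditional probability of the current state of sensor $j$. In (6), take

$$y_i=\rho_i\xi_i,\qquad y'_j=\frac{\rho_j\xi_j}{P_j\omega_j}.$$

Since $\rho_i\le1/4$, we have $\mathbb E\sum_i\omega_iy_i^2\le\mathcal E/4$. Also,

$$\mathbb E\sum_j\omega_jy_j'^2=\sum_j\mathbb E\Big[\rho_j^2\xi_j^2\Big(\frac1{(1-p_j)d_j}+\frac{d_j}{p_j}\Big)\Big]=\mathcal E.$$

Let $Q$ be the conditional mean on a face of the $(i,j)$ summand in (6). Taking expectations in (6) and applying Cauchy–Schwarz gives

$$\Big|\sum_{i\ne j}\mathbb E\,Q\Big|\le\frac\nu4\mathcal E=\frac{\mathcal E}{\beta_c}.\tag{15}$$

*2) Comparison on a face.* Define two quantities, both symmetric in $i$ and $j$:

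$$e=\tau^2+(\alpha^0)^2+(\alpha^1)^2,\qquad Y^2=\sum_{b=0}^1\big((\xi_i^b)^2+(\xi_j^b)^2\big).$$

Since $|\tau|\le\mu\delta$, each of $c^2$, $|\tau\alpha^b|$ and $|D|$ is both $O(e)$ and $O(\delta\sqrt e)$.

By (3) and (10), flipping $B_j$ multiplies each of $d_i,p_i,1-p_i,\rho_i,C_i$ by $1+O(c^2+|D|)=1+O(\delta)$. The same holds with $i$ and $j$ exchanged. So at any point $(a,b)$ of the face, uniformly in $\lambda$,

$$\pi_{ab}=P_iP_j(1+O(\delta)),\qquad k=\rho_i\rho_j(1+O(\delta)),\qquad K=\beta Dk(1+O(\delta)).$$

The last relation uses $g_i=\rho_i(1+O(\delta))$ and the mean value theorem in (3). It follows that

$$K\bar\zeta_i\bar\xi_j=\beta kDC_i^0\,\bar\xi_i\bar\xi_j+O(\delta)\,keY^2.\tag{16}$$

Put $t_0=(1-p_i^0)d_i^0$ and $t_1=p_i^0/d_i^0$, so that $t_0+t_1=C_i^0$. Then

$$Q=k\tau\sum_{a,b}t_a\,\alpha^b\,\xi_i^b\,\xi_j^a\,(1+O(\delta)).$$

Replace $\xi_i^b$ and $\xi_j^a$ by $\bar\xi_i$ and $\bar\xi_j$. Each changes by at most $|\xi_{ij}|$. Using $\tau(\alpha^0+\alpha^1)=-D$, we find

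$$Q=-kDC_i^0\,\bar\xi_i\bar\xi_j+O(\delta)\,k\big(eY^2+\sqrt e\,Y|\xi_{ij}|\big).\tag{17}$$

Finally,
$$\partial_j\zeta_i=C_i^0\xi_{ij}+(C_i^1-C_i^0)\xi_i^1=C_i^0\xi_{ij}+O(\delta\sqrt e\,Y).$$

Combine this with (16), (17) and $2\sqrt e\,Y|\xi_{ij}|\le eY^2+\xi_{ij}^2$. We obtain

$$k(\partial_j\zeta_i)\xi_{ij}-K\bar\zeta_i\bar\xi_j\ge\beta Q+\Big(\frac1s-O(\delta)\Big)k\xi_{ij}^2-O(\delta)\,keY^2.\tag{18}$$

For small $\delta$, the middle term is nonnegative.

*3) Summing the errors.* By (4), the value $e_{ij}(B)$ of $e$ on the face through $B$ is at most $3(\tau_{ij}^2+\alpha_{ij}^2)$. Since $m_{ij}\ge1/s$, (5) gives $\sum_{j\ne i}e_{ij}(B)=O(1)$. By (7), $k\le g_i^b$ and $k\le g_j^a$. Hence

$$\sum_{i\ne j}\mathbb E[keY^2]\le2\sum_i\mathbb E\Big[\rho_i\xi_i^2\sum_{j\ne i}e_{ij}\Big]=O(\mathcal E).$$

Substituting (18) and (15) into (9) gives $(\gamma-1)\mathcal E\ge-(\beta/\beta_c+O(\delta))\mathcal E$. ∎

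## Appendix E: Proofs of Lemmas 3 and 4

For Lemma 3, choose a noise variance $\sigma^2>0$ with $G':=G-\sigma^2I\succ H$. Set

$$\Sigma=G'^{-1/2}HG'^{-1/2},\qquad M=G'^{1/2}\Sigma^{-1/2}.$$

Then $0\prec\Sigma\prec I$, $M\Sigma M^T=G'$ and $M\Sigma^2M^T=H$. ∎

We now prove Lemma 4.

*1) The graphs.* By [15], for infinitely many degrees $d$ there are $d$-regular graphs of arbitrarily large girth whose eigenvalues, apart from the simple eigenvalue $d$, have modulus at most $2\sqrt{d-1}$. Take a sequence of these along which both the degree and the girth tend to infinity. The number $n$ of vertices then grows faster than every fixed power of $d$.

Let $\mathcal A$ be the adjacency matrix and $J$ the all-ones matrix. Put

$$Y=\frac{\mathcal A-dJ/n}{\sqrt d},\qquad P=\operatorname{diag}(B).$$

Then $\|Y\|\le2$. Let $\mathsf y$ be a standard semicircular element and $\mathsf p$ a projection of trace $|S|/n$ that is free from it. We write $\langle\cdot\rangle$ for their trace.

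We claim that, for each fixed noncommutative polynomial $w$ and uniformly in $S$:

- (a) the off-diagonal entries of $w(Y,P)$ tend to zero uniformly;
- (b) $\frac1n\operatorname{tr}w(Y,P)-\langle w(\mathsf y,\mathsf p)\rangle\to0$.

It suffices to treat words $D_0YD_1\cdots YD_l$ with each $D_a\in\{I,P\}$. Replacing every $Y$ by $\mathcal A/\sqrt d$ changes an entry by at most $2^ld^{l/2}/n=o(1)$. An entry is then $d^{-l/2}$ times a count of walks of length $l$ with weights in $\{0,1\}$. For large girth, these walks lie in a tree.

A walk from $i$ to $j\ne i$ makes at most $(l-1)/2$ steps away from $j$, and each step toward $j$ is determined. So there are at most $2^ld^{(l-1)/2}$ such walks. This proves (a).

In a closed walk from $i$, match each step away from $i$ with the later step that retraces it. This gives a noncrossing pairing of the $l$ steps. For a fixed pairing, allowing all $d$ neighbors at every outward step changes the count by $O(d^{l/2-1})$. The normalized count, as a vector indexed by $i$, is then built from the diagonals of the $D_a$ by entrywise products and applications of $\mathcal A/d$.

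All these vectors have entries in $[0,1]$, and $\|\mathcal A/d-J/n\|\le2/\sqrt d$. Replacing each $\mathcal A/d$ by $J/n$ therefore changes the result by $O(d^{-1/2})$ in root mean square. After this replacement, the average over $i$ is a product over the vertices of the plane tree encoded by the pairing. Each vertex contributes the normalized trace of the product of the $D_a$ located there.

The sum of these products over noncrossing pairings is the mixed-moment formula for a semicircular element free from the $D_a$ [16, Theorem 14.4]. This proves (b).

*2) The matrix.* Choose a polynomial $\chi:[-2,2]\to[-1,1]$ such that $\chi(\mathsf y)$ is within $\eta/(2s^2\nu)$ of $\mathsf b:=\operatorname{sgn}\mathsf y$ in $L^2$. Set

$$G=\mu I-\nu\chi(Y).$$

Its spectrum lies in $[1/s,s]$. The matrix $G_S^{-1}$, padded with zeros, is

$$R=P(PGP+I-P)^{-1}P.$$

The inverted matrix also has spectrum in $[1/s,s]$. Uniform polynomial approximation of $1/z$ on this interval extends (a) and (b) to $R$ and to $G-GRG$.

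Outside $S$, the matrix $G-GRG$ is the conditional covariance given the readings in $S$, and its diagonal entries there are at least $1/s$. By (a), $G$ is eventually $\delta$-diffuse.

By (b) and the resolvent identity, $\operatorname{tr}R/n$ is eventually within $\eta$ of $\mathcal M(\mu/\nu)/\nu$ for every $S$, where

$$\mathcal M(z)=\big\langle\mathsf p\,(z-\mathsf p\mathsf b\mathsf p)^{-1}\mathsf p\big\rangle.$$

*3) The limiting trace.* The element $\mathsf b$ takes the values $\pm1$ with equal probability, so its $R$-transform is $\mathcal R(z)=(\sqrt{1+4z^2}-1)/(2z)$. Compression by a free projection of trace $u>0$ gives an element with $R$-transform $\mathcal R(uz)$ in the compressed space [16, Theorem 14.10].

Here $u=(1+x)/2$, and the compressed element has Cauchy transform $\mathcal M/u$. For large $z$ we therefore have $z=u/\mathcal M+\mathcal R(\mathcal M)$, that is, $2z\mathcal M-x=\sqrt{1+4\mathcal M^2}$. The positive root is

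$$\mathcal M(z)=\frac{zx+\sqrt{z^2-1+x^2}}{2(z^2-1)}.$$

By analyticity this holds for all $z>1$, and it is trivially correct for $u=0$. At $z=\mu/\nu$ we have $z^2-1=\nu^{-2}$, which gives $\mathcal M(\mu/\nu)/\nu=\Lambda(x)$. ∎

## Appendix F: Proof of Theorem 3

*1) The block.* Since $\beta_0\nu/4>1$, we can choose $s_0\in(1,s)$ and $\theta\in(0,1)$ with $\beta_0\theta\nu_0/4>1$. Here $\mu_0,\nu_0,\Lambda_0$ denote the quantities associated with $s_0$.

Let $G_0$ be given by Lemma 4 for $s_0$, $\eta$ and $\delta/2$. Put

$$H_0=\frac{G_0}2+\frac\theta{2\nu_0}(I-\mu_0G_0).$$

The matrix $G_0^{-1/2}H_0G_0^{-1/2}=\frac12I+\frac\theta{2\nu_0}(G_0^{-1}-\mu_0I)$ has spectrum in $[\frac{1-\theta}2,\frac{1+\theta}2]$. Hence

$$H_0\succeq\frac{1-\theta}{2s_0}I,\qquad G_0-H_0\succeq\frac{1-\theta}{2s_0}I.\tag{19}$$

Lemma 3 now gives a network with $N=n$. With $x=2|S|/n-1$, Lemma 4 yields

$$\operatorname{tr}(G_{0,S}^{-1}H_{0,S})=\frac{|S|}2+n\big(F(x)-F(1)\big)+O(\eta n),\qquad F(x)=\frac{\theta\sqrt{1+\nu_0^2x^2}}{4\nu_0}.\tag{20}$$

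Let $\operatorname{Ent}(x)$ be the binary entropy of $(1+x)/2$ in nats. The number of configurations with a given attainable $x$ lies between $e^{n\operatorname{Ent}(x)}/(n+1)$ and $e^{n\operatorname{Ent}(x)}$.

The even function $\Phi=\operatorname{Ent}+\beta_0F$ satisfies

$$\frac{\Phi'(x)}x=\frac{\beta_0\theta\nu_0}{4\sqrt{1+\nu_0^2x^2}}-\frac{\operatorname{artanh}x}x.$$

On $(0,1)$, the right side has negative derivative, starts positive, and tends to $-\infty$. So $\Phi$ has exactly two maximizers $\pm x_*$, with $0<x_*<1$ and $\Phi''(x_*)<0$. For some $c_1>0$,

$$\Phi(x)\le\Phi(x_*)-c_1(|x|-x_*)^2\qquad(-1\le x\le1).\tag{21}$$

Let $x_n$ be the smallest attainable value of $x$ that is at least $x_*$. Then $x_n-x_*\le2/n$, and $-x_n$ is also attainable.

*2) Part (i).* By (1) and (20), the probability of the value $x$ is proportional to

$$\exp\Big(n\big[\operatorname{Ent}(x)+\beta F(x)+\ell x+O(\beta\eta)\big]+O(\log n)\Big),\qquad \ell=\frac\beta2\Big(\frac12-\lambda\Big).$$

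Let $|x|\le x_*/2$, and choose $x'\in\{\pm x_n\}$ with $\ell x'\ge0$. Then $\ell x'\ge\ell x$. Since $\operatorname{Ent}(x')\le\operatorname{Ent}(x)$ and $\beta\ge\beta_0$,

$$(\operatorname{Ent}+\beta F)(x')-(\operatorname{Ent}+\beta F)(x)\ge\frac\beta{\beta_0}\big(\Phi(x')-\Phi(x)\big)\ge\frac\beta{\beta_0}\cdot\frac{c_1x_*^2}8$$

for large $n$. Fix $\eta$ so small that the $O(\beta\eta)$ errors are at most half of this. Summing over $x$ gives

$$P_0:=\pi(|x|\le x_*/2)\le e^{-c_2n}$$

for large $n$, with $c_2>0$ independent of $\lambda$ and of $\beta\ge\beta_0$.

*3) Part (ii).* By (19), $0<a_i<1$, so (3) shows that $\lambda^*\in(0,1)$. At $\lambda^*$ we have $\mathbb Ex=0$. Put $P_\pm=\pi(\pm x>x_*/2)$. Then

$$0=\mathbb Ex\le P_++P_0-\frac{x_*}2(1-P_+-P_0).$$

Thus $P_+\ge x_*/4$ for large $n$, and likewise $P_-\ge x_*/4$. This proves the claim about the budget.

The indicator $\psi$ of $\{x>0\}$ has variance at least $P_+P_-$, and $\partial_i\psi$ vanishes unless $|x|\le2/n$. Therefore

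$$\gamma\le\frac{\sum_i\mathbb E[\rho_i(\partial_i\psi)^2]}{\operatorname{Var}\psi}\le\frac{nP_0}{P_+P_-}.$$

A sufficiently small $c_0$ now satisfies all the claims. ∎

## Appendix G: Proof of Theorem 4

Maximum cut on 3-regular graphs is APX-hard [18]: for some $\epsilon_0>0$, it is NP-hard to find a cut of at least $1-\epsilon_0$ times the maximum size. Let $\Gamma$ be such a graph on $m$ vertices.

Use the block $(G_0,H_0)$ of Appendix F with $\beta_0=\beta$ and $\eta=\epsilon^4$, where $\epsilon>0$ is a small constant. Choose its size $n$ large in terms of $\epsilon$, with $\log(n+1)\le\epsilon^4n$. The implied constants below do not depend on $\epsilon$, $n$, $m$ or $\lambda$.

*1) A coupling matrix.* Write $R_S$ for $G_{0,S}^{-1}$ padded with zeros. For large $n$ there is an $n\times n$ matrix $\Xi$ with $\|\Xi\|\le3$ such that

$$\Big|\operatorname{tr}(R_S\Xi R_{S'}\Xi^T)-\frac1n\operatorname{tr}R_S\operatorname{tr}R_{S'}\Big|\le\epsilon^4n\quad\text{for all }S,S'.\tag{22}$$

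To see this, take i.i.d. $\mathcal N(0,1/n)$ entries. The norm bound holds with probability tending to one. The expression in (22) is a centered quadratic form in standard Gaussians. Its matrix $Z=(R_{S'}\otimes R_S)/n$ has $\|Z\|\le s^2/n$ and $\|Z\|_F\le s^2$.

The Hanson–Wright inequality [17] bounds the probability of a deviation $t$ by $2\exp(-c'\min\{t^2/\|Z\|_F^2,\ t/\|Z\|\})$, for an absolute constant $c'>0$. At $t=\epsilon^4n$ this is $2e^{-\Omega(\epsilon^8n^2)}$, so a union bound over the $4^n$ pairs proves (22).

*2) The network.* Put $N=mn$, with one block for each vertex of $\Gamma$. Define a symmetric block matrix $T$ by $T_{uv}=\Xi$ and $T_{vu}=\Xi^T$ for each edge $uv$ with $u<v$, all other blocks being zero. Then $\|T\|\le9$. Set

$$G=I_m\otimes G_0+\epsilon^2T,\qquad H=I_m\otimes H_0+\epsilon T.$$

For small $\epsilon$, the spectrum of $G$ lies in $(1/s,s)$, and (19) gives $G\succ H\succ0$. Each conditional covariance differs by $O(\epsilon^2)$ from its value at $T=0$, so $G$ is $\delta$-diffuse. Lemma 3 therefore gives an admissible network.

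All these conditions, including $0\prec\Sigma\prec I$ for a fixed small $\sigma^2$, hold with slack independent of $m$ and of small $\epsilon$. The matrices $G_0,H_0,\Xi$ are constants of the reduction. We can thus compute in polynomial time an admissible rational network whose $G$ and $H$ are within $O(\epsilon^4)$ of those above in operator norm. This changes $\operatorname{tr}(G_S^{-1}H_S)$ by $O(\epsilon^4N)$, which the error terms below absorb.

*3) The energy.* Let $S_u$ be the active set in block $u$. Put $x_u=2|S_u|/n-1$ and $R=\bigoplus_uR_{S_u}$. The padded inverse of $G_S$ is $R-\epsilon^2RTR+O(\epsilon^4)$ in operator norm. The product of $T$ with any block-diagonal matrix has trace zero, so

$$\operatorname{tr}(G_S^{-1}H_S)=\sum_u\operatorname{tr}(H_0R_{S_u})-\epsilon^3\operatorname{tr}(TRTR)+O(\epsilon^4N).$$

By (22) and Lemma 4,
$$\operatorname{tr}(TRTR)=2n\sum_{uv\in\Gamma}\Lambda_0(x_u)\Lambda_0(x_v)+O(\epsilon^4N).$$

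Write $\Lambda_0(\pm x_*)=\bar\Lambda\pm\mu_0x_*/2$, and define

$$\Psi(x)=-2\sum_{uv\in\Gamma}\Lambda_0(x_u)\Lambda_0(x_v)+3\mu_0\bar\Lambda\sum_ux_u,\qquad \ell'=\frac\beta2\Big(\frac12-\lambda\Big)-3\beta\epsilon^3\mu_0\bar\Lambda.$$

Using (20) and counting configurations, the law $\hat\pi$ of the vector $x=(x_u)$ satisfies

$$\frac1n\log\hat\pi(x)=\mathrm{const}+\sum_u\Phi(x_u)+\beta\epsilon^3\Psi(x)+\ell'\sum_ux_u+O(\epsilon^4m).\tag{23}$$

For $\sigma\in\{\pm1\}^m$, the terms of $\Psi(x_*\sigma)$ that are linear in $\sigma$ cancel, because $\Gamma$ is 3-regular. Hence

$$\Psi(x_*\sigma)=\Psi_0+\mu_0^2x_*^2\operatorname{cut}(\sigma),$$

where $\Psi_0$ does not depend on $\sigma$.

*4) Decoding a cut.* Let $\sigma(x)$ be the vector of signs of $x$, with zero counted as positive. The function $\Psi$ is $O(1)$-Lipschitz in each coordinate. By (21), and since $O(\epsilon^3)|t|-c_1t^2\le O(\epsilon^6)$ for all real $t$, every $x$ satisfies

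$$\sum_u\Phi(x_u)+\beta\epsilon^3\Psi(x)\le m\Phi(x_*)+\beta\epsilon^3\Psi(x_*\sigma(x))+O(\epsilon^6m).\tag{24}$$

Choose a maximum cut $\sigma^*$, negated if necessary so that $\ell'\sum_u\sigma_u^*\ge0$. Put $x^\circ=x_n\sigma^*$. At $x^\circ$, the left side of (24) equals $m\Phi(x_*)+\beta\epsilon^3\Psi(x_*\sigma^*)+O(\epsilon^4m)$.

The vector $x$ takes at most $(n+1)^m$ values, so bounding its entropy gives

$$\mathbb E\log\hat\pi(x)\ge-m\log(n+1)\ge\log\hat\pi(x^\circ)-\epsilon^4mn.$$

Substituting (23) and (24), we obtain

$$\beta\epsilon^3\mu_0^2x_*^2\;\mathbb E\big[\operatorname{cut}(\sigma^*)-\operatorname{cut}(\sigma(x))\big]\le\ell'\,\mathbb E\sum_ux_u+O(\epsilon^4m).$$

For (i), choose a rational $\lambda$ with $|\ell'|\le\epsilon^4$. It is close to $1/2$ and hence positive. For (ii), the budget $\bar N=N/2$ means that $\mathbb E\sum_ux_u=0$. In either case, the expected shortfall of the decoded cut is $O(\epsilon m)$.

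By Markov's inequality, the shortfall is $O(\epsilon m)$ with probability at least $3/4$. A sampler within total variation distance $1/4$ achieves this with probability at least $1/2$. The maximum cut has at least $3m/4$ edges, so for small enough $\epsilon$ the decoded cut is a $(1-\epsilon_0)$-approximation. Repeating the sampler and keeping the best cut would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
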